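\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The role of the sign correction in the modified Newton iteration for transition probability tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Newton iteration of Guo, Lin and Liu for nonnegative $Z$-eigenpairs solves one shifted linear system per step, and corrects the solution if its entries have mixed signs. We ask whether this correction is the only obstacle to global convergence. Consider an irreducible transition probability tensor of order $m\ge3$ whose Dobrushin coefficient is less than $\tau_m$, where $\tau_3=11/23$ and $\tau_m=1/(m-7/16)$ for $m\ge4$. With the upper Collatz--Wielandt bound as the shift, we prove that every uncorrected step reduces the residual. Hence the iteration converges to the eigenvector if and only if it makes finitely many corrections. The constant $\tau_m$ cannot be replaced by any number larger than $1/(m-1)$. Infinitely many corrections do occur: for a tensor with all entries equal, the iteration fails for a proportion of initial vectors that tends to one with the dimension.
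\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a nonnegative tensor of order $m$ and dimension $n\ge2$. We write $\be=[1,\ldots,1]^T$, $\Delta=\{\bx\ge0:\be^T\bx=1\}$, and
\[
F(\bx)=\mathcal A\bx^{m-1}=\Big(\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n}.
\]

\begin{definition}[\cite{CZ13,LN14}]
A pair $(\bx,\lambda)\in\Delta\times\mathbb R$ with $F(\bx)=\lambda\bx$ is a nonnegative $Z$-eigenpair of $\mathcal A$. The tensor is a transition probability tensor if $\sum_i a_{ii_2\ldots i_m}=1$ for all $i_2,\ldots,i_m$.
\end{definition}

For a transition probability tensor the eigenvalue is always $1$. An important example is the multilinear PageRank tensor \cite{GLY15}, with entries $\alpha p_{ii_2\ldots i_m}+(1-\alpha)v_i$. Here $(p_{i_1\ldots i_m})$ is a transition probability tensor, $\bv\in\Delta$, and $\alpha\in(0,1)$ is the damping factor.

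Guo, Lin and Liu \cite{GLL17} introduced a modified Newton iteration (MNI) for these eigenpairs. Each step solves a linear system whose default shift is the Collatz--Wielandt bound $\max_iF_i(\bx)/x_i$. If the solution has entries of both signs, those of one sign are discarded. We call this intervention the \emph{sign correction}. They proved local quadratic convergence to positive eigenpairs with a nonsingular Jacobian. They also suggested, on numerical evidence, that MNI can find an eigenpair from any positive initial vector. For $m=2$ the method is Noda's iteration, which has this property for irreducible matrices \cite{E76,N71}.

As far as we know, the convergence theory for $m\ge3$ has remained local, both for MNI and for its projected variants \cite{BLLX21,GLL22}. Newton's method is known to converge for third-order multilinear PageRank with $\alpha<1/2$ when it starts at the zero vector \cite{GLY15,MP18}. The proof uses an increasing sequence of iterates, which is impossible inside $\Delta$. Other ways to globalize Newton's method are continuation \cite{KLL17} and, for symmetric tensors, line search \cite{LBX22}. Ergodicity coefficients give conditions for the global convergence of the power method \cite{FT20}, but contractivity of $F$ does not by itself control a full Newton step.

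In \cite{GLL17} the signs are examined only to keep the iterates positive. We ask whether they also certify progress: \emph{must MNI converge if it stops making sign corrections?} The answer depends on the Dobrushin coefficient $\tau$ of the tensor, defined in Section~\ref{sec2}. For multilinear PageRank, $\tau\le\alpha$. Put
\begin{equation}\label{taum}
\tau_m=\frac1{m-1+c_m},\qquad c_3=\frac1{11},\qquad c_m=\frac9{16}\quad(m\ge4).
\end{equation}

In Section~\ref{sec3} we show that, for a transition probability tensor with $\tau<\tau_m$, every uncorrected step with the default shift reduces the residual, however far the iterate is from the eigenvector. This is false if the shift is replaced by the exact eigenvalue $1$. In Section~\ref{sec4} we deduce that the answer to our question is yes for irreducible tensors in this range. In Section~\ref{sec5} we show that the sign correction can prevent convergence even when all entries of the tensor are equal. In Section~\ref{sec6} we show that the answer is no for every damping factor $\alpha>1/(m-1)$, even with a unique eigenvector and the default initial vector. Thus \eqref{taum} is asymptotically optimal as $m\to\infty$, and for $m=3$ the best constant lies between $0.478$ and $0.5$. We do not settle the range $\tau_m\le\tau\le1/(m-1)$. Section~\ref{sec7} concludes the paper.

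\section{Preliminaries}\label{sec2}

From now on $\mathcal A$ is a transition probability tensor, $d=m-1\ge2$, and $\|\cdot\|$ is the $1$-norm. We write $t^\pm=\max(\pm t,0)$ and $|\bz|_+=\sum_iz_i^+$. Thus $\|\bz\|=2|\bz|_+$ when $\be^T\bz=0$. The residual is $\br(\bx)=F(\bx)-\bx$, and $J(\bx)$ is the Jacobian of $F$. On $\Delta$ we have
\begin{equation}\label{euler}
\be^TJ(\bx)=d\,\be^T,\qquad J(\bx)\bx=d\,F(\bx).
\end{equation}
The tensor is irreducible if, for every nonempty proper index set $S$, some $a_{ii_2\ldots i_m}$ with $i\in S$ and $i_2,\ldots,i_m\notin S$ is positive. In that case every eigenvector in $\Delta$ is positive.

Let $P$ be the $n\times n^d$ column stochastic unfolding of $\mathcal A$, so that $F(\bx)=P\bx^{\otimes d}$. The \emph{Dobrushin coefficient} $\tau$ of $\mathcal A$ is half the largest distance between two columns of $P$.

\begin{lemma}\label{dob}
If the entries of $\bz$ have a nonpositive sum, then $|P\bz|_+\le\tau|\bz|_+$.
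\end{lemma}

\begin{proof}
For sum zero this is Dobrushin's inequality $\|P\bz\|\le\tau\|\bz\|$; see \cite[Section 4]{FT20}. Otherwise, shrink the negative entries of $\bz$ until the sum is zero. This keeps $|\bz|_+$ fixed and does not decrease $P\bz$.
\end{proof}

It follows that
\begin{equation}\label{contr}
\|J(\bx)\bs\|\le d\tau\|\bs\|\qquad(\bx\in\Delta,\ \be^T\bs=0).
\end{equation}
If $d\tau<1$, then $F$ is a contraction on $\Delta$ and has a unique fixed point $\bx_*$.

We will also use Harris' inequality \cite{H60}. Let $f_1$ and $f_2$ be bounded functions of finitely many independent real random variables. If $f_1$ is nondecreasing and $f_2$ is nonincreasing in each variable, then $\E[f_1f_2]\le\E f_1\,\E f_2$.

One step of MNI \cite{GLL17} takes a positive $\bx\in\Delta$ to a positive $\bx_+\in\Delta$ as follows. Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest of the ratios $F_i(\bx)/x_i$, so that $\underline\lambda\le1\le\overline\lambda$.
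\begin{enumerate}
\item Choose $\lambda\in[\underline\lambda,\overline\lambda]$ and solve $(\lambda I-J(\bx))\widehat\bw=\bx$.
\item If $\widehat\bw\ge0$ or $\widehat\bw\le0$, set $\bw=\widehat\bw$. Otherwise make the sign correction: set $\bw=\max(\widehat\bw,\mathbf 0)$ if $|\max\widehat\bw|>|\min\widehat\bw|$, and $\bw=\min(\widehat\bw,\mathbf 0)$ if not.
\item Set $\bx_+=\big((d-1)\bx+\bw/(\be^T\bw)\big)/d$.
\end{enumerate}
The defaults in \cite{GLL17} are $\lambda=\overline\lambda$ and $\bx_0=\be/n$, and ``default'' always has this meaning here. A later shift rule is discussed in Remark~\ref{shift}.

By \eqref{euler}, the vector $\by=\widehat\bw/(\be^T\widehat\bw)=(\lambda-d)\widehat\bw$ is given by
\begin{equation}\label{step}
\by=\bx+d\,\bs,\qquad(\lambda I-J(\bx))\bs=\br(\bx),\qquad\be^T\bs=0.
\end{equation}
The step is uncorrected exactly when $\by\ge0$, and then $\bx_+=\bx+\bs$. This is a step of pseudo-transient continuation \cite{KK98} for $\dot\bx=\br(\bx)$ with time step $1/(\lambda-1)$.

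If $d\tau<1$, then \eqref{contr} shows that $\overline\lambda I-J(\bx)$ is singular only when $\overline\lambda=d$. In this exceptional case \eqref{step} still has a unique solution, and we use $\by$ in place of $\widehat\bw$. This is the limiting form of the small change of shift proposed in \cite{GLL17}.

\section{Decrease of the residual}\label{sec3}

In this section we assume that $d\tau<1$, that $\lambda=\overline\lambda$, and that the step from $\bx\ne\bx_*$ is uncorrected. We write $\br=\br(\bx)$, $J=J(\bx)$ and $\theta=1-1/\lambda\in(0,1)$.

Draw indices $i_1,\ldots,i_d$ independently from the distribution $\bx$, and let $u_j=s_{i_j}/x_{i_j}$. Then $\E u_j=0$, and the condition $\by\ge0$ says that $u_j\ge-1/d$. Put $g=\E u_j^+=\E u_j^-=\|\bs\|/2$ and
\begin{gather*}
A=\sum_ju_j^+,\qquad B=\sum_ju_j^-,\qquad W=A-B,\qquad M=\min(A,B),\\
\Pi=\prod_j(1+u_j),\qquad b=1-\prod_j(1-u_j^-).
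\end{gather*}
We have $0\le b\le B\le1$ and $\Pi\ge(1+A)(1-b)$.

For a function $f$ of $(i_1,\ldots,i_d)$, let $\langle f\rangle$ be the result of applying $P$ to the vector with entries $x_{i_1}\cdots x_{i_d}f(i_1,\ldots,i_d)$. Then
\[
\langle1\rangle=F(\bx),\qquad\langle W\rangle=J\bs,\qquad\langle\Pi\rangle=F(\bx_+).
\]
By Lemma~\ref{dob}, $|\langle f\rangle|_+\le\tau\E f^+$ whenever $\E f\le0$.

\begin{lemma}\label{basic}
Let $Z=(1-\theta)W^-+\big(1+(1-\theta)W-\Pi\big)^+$. Then
\begin{equation}\label{res}
|\br(\bx_+)|_+\le|\br|_+-g+\tau\E Z.
\end{equation}
Moreover, $\E Z\le dg+\mathcal E$, where
\[
\mathcal E=\E\big[(b-\theta)^+W^+-K\big],\qquad K=\min\{M,\ M(1-b)+B-b\}.
\]
\end{lemma}

\begin{proof}
By \eqref{step}, $\bs=(1-\theta)(\br+\langle W\rangle)$. Since $\E W^+=\E W^-$, this gives $g\le(1-\theta)(|\br|_++\tau\E W^-)$. It also gives
\[
\br(\bx_+)=\br+\langle\Pi-1\rangle-\bs=\theta\br+\langle\Pi-1-(1-\theta)W\rangle .
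\]
The last function has mean zero, so
\[
|\br(\bx_+)|_+\le\theta|\br|_++\tau\E\big(1+(1-\theta)W-\Pi\big)^+.
\]
Adding the two inequalities proves \eqref{res}. Next, $A=M+W^+$ and the lower bound on $\Pi$ give
\begin{align}
1+(1-\theta)W-\Pi&\le(1+A)b-B-\theta W\label{prod}\\
&=\big[(1+M)b-B\big]+(b-\theta)W^++\theta W^-.\nonumber
\end{align}
The positive part of the square bracket is $M-K$, and $M+W^-=B$. Hence $Z\le B+(b-\theta)^+W^+-K$. Finally, $\E B=dg$.
\end{proof}

The sign condition gives no useful upper bound on $u_j$. The default shift supplies one in the mean.

\begin{lemma}\label{cw}
Let $V=\E(W^+)^2$ and $\kappa=\E[MW]=\E[BW^+]-\E[AW^-]$. Then
\begin{equation}\label{kappa}
\kappa=d\,\E(u_1^+)^2-V\le\theta(2dg-V).
\end{equation}
\end{lemma}

\begin{proof}
The equality follows from $(W^+)^2+MW=AW$ and $\E[AW]=d\,\E(u_1^+)^2$. Since $F(\bx)\le\lambda\bx$, for every $t\ge0$ we have
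\[
\langle W-t\rangle=\lambda\bs+\bx-(1+t)F(\bx)\ge\lambda\big(\bs-(\theta+t)\bx\big).
\]
Thus $\lambda\E(u_1-\theta-t)^+\le\tau\E(W-t)^+$. Integration over $t\ge0$ yields $\lambda\E((u_1-\theta)^+)^2\le\tau V$. Now $((u-\theta)^+)^2\ge(u^+)^2-2\theta u^+$ and $d\tau<1$. Therefore $d\,\E(u_1^+)^2-2\theta dg\le(1-\theta)V$, which is \eqref{kappa}.
\end{proof}

The passage from Dobrushin's inequality to other convex functions, used in this proof, is familiar from information theory \cite{C93}. We now bound $\mathcal E$, beginning with third-order tensors.

\begin{lemma}\label{d2}
If $d=2$, then $\mathcal E\le g/11$.
\end{lemma}

\begin{proof}
If $A=0$, then $W^+=M=K=0$. If $A>0$, then $b=B\le1/2$ and $K=M(1-B)$. So $\mathcal E\le0$ if $\theta\ge1/2$, and we may assume $\theta<1/2$. On $\{A>0\}$ we have $(B-\theta)^+\le(1-2\theta)B$. With $BW^+=AB-MB$ this gives
\begin{align*}
(b-\theta)^+W^+-K&\le(1-2\theta)AB-(1-2\theta B)M\\
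&\le(1-2\theta)AB-(1-\theta)M.
\end{align*}
Let $\Gamma=\E[AB]=2g^2$ and $N=\Gamma-\E M$. Then $\mathcal E\le(1-\theta)N-\theta\Gamma$. We may assume that $\mathcal E>0$, and hence that $N>0$.

Put $U=\E(u_1^+)^2/g$. For $a\ge0$, $0\le c\le1/2$ and $0\le t\le1$ we have $\min(a,c)\ge c(2ta-t^2a^2)$. Hence
\[
\E M=2\,\E\min(u_1^+,u_2^-)\ge\Gamma(2t-t^2U).
\]
The choice $t=1$ shows that $U>1$. The choice $t=1/U$ then gives $\Gamma\ge NU/(U-1)$.

Since $B\le1/2$ on $\{A>0\}$, we have $MW\ge AB-M$, as one checks separately for $A\ge B$ and $A<B$. Thus $N\le\kappa$. Substituting $V=2gU-\kappa$ in \eqref{kappa} gives $(1-\theta)\kappa\le2\theta g(2-U)$. It follows that
\begin{align*}
0<\mathcal E&\le(1-\theta)N\Big(1-\frac{\theta U}{U-1}\Big)\le2g(2-U)\,\theta\Big(1-\frac{\theta U}{U-1}\Big)\\
&\le\frac{(2-U)(U-1)}{2U}\,g\le\frac{3-2\sqrt2}{2}\,g<\frac g{11}.\qedhere
\end{align*}
\end{proof}

For higher orders we need two pointwise inequalities.

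\begin{lemma}\label{point}
If $d\ge3$, then
\begin{align}
K&\ge AW^-,\label{pa}\\
K&\ge AW^-+b\big(\tfrac12A+\tfrac1{16}W-\tfrac14(W^+)^2\big).\label{pb}
\end{align}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{beta}
b\le\beta(B):=\frac{12B}{8+9B}.
\end{equation}
Each $u_j^-$ lies in $[0,1/3]$. For fixed $B$, the concave function $\sum_j\log(1-u_j^-)$ is smallest when at most one $u_j^-$ differs from $0$ and $1/3$. So $1-b$ is at least the piecewise linear function of $B$ with values $1,\frac23,\frac49,\frac8{27}$ at $B=0,\frac13,\frac23,1$. The convex function $1-\beta(B)$ has the values $1,\frac7{11},\frac37,\frac5{17}$ there, and none of these is larger. This proves \eqref{beta}.

Suppose that $W\ge0$. Then $K=\min\{B,2B-b-Bb\}\ge0$, which is \eqref{pa}. The bracket in \eqref{pb} equals $\frac12B+\frac9{16}W-\frac14W^2\le\frac12B+\frac13$. Clearly $b(\frac12B+\frac13)\le B$, and the inequality $b(\frac12B+\frac13)\le2B-b-Bb$ is the same as \eqref{beta}.

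Now suppose that $D=B-A>0$. Then $K=\min\{A,K'\}$ with $K'=A+B-b(1+A)$. For \eqref{pa}, note that $A\ge AD$ and
\[
K'-AD=A^2-(B+b-1)A+(B-b).
\]
This is nonnegative if $B+b\le1$. Otherwise $B>1/2$, and the discriminant is nonpositive because
\[
(B+b-1)^2\le(2B-1)^2\le\tfrac29B(9B-4)\le4(B-\beta(B))\le4(B-b).
\]

For \eqref{pb} we must show that $A$ and $K'$ are both at least $L=AD+b(\frac12A-\frac1{16}D)$. First,
\[
A-L=A^2-\big(B+\tfrac9{16}b-1\big)A+\tfrac1{16}bB.
\]
Since $B\le1$ and $b\le\frac{12}{17}<\frac{64}{81}$, we have $B-\frac12\sqrt{bB}\le1-\frac12\sqrt b\le1-\frac9{16}b$. Hence $A-L\ge(A-\frac14\sqrt{bB})^2\ge0$.

Second, $K'-L=A+B-AD-b(1+\frac32A-\frac1{16}D)$ decreases as $b$ increases. We may therefore replace $b$ by $\min\{B,\beta(B)\}$. If $B\le4/9$, this minimum is $B$, and
\[
K'-L=\big(A-\tfrac14B\big)^2+\big(1-\tfrac{33}{16}B\big)A\ge0.
\]
If $B\ge4/9$, the minimum is $\beta=\beta(B)$, and
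\[
K'-L=D^2-\big(1+B-\tfrac{25}{16}\beta\big)D+\tfrac13\beta .
\]
It suffices to show that $1+B-\frac{25}{16}\beta\le2\sqrt{\beta/3}$ on $[4/9,1]$. The left side is convex in $B$ and the right side is concave, so only the endpoints need checking. There the inequality reads $\frac34\le\sqrt{16/27}$ and $\frac{61}{68}\le\sqrt{16/17}$, and both hold.
\end{proof}

\begin{lemma}\label{d3}
If $d\ge3$, then $\mathcal E\le9g/16$.
\end{lemma}

\begin{proof}
By \eqref{pa} and $b\le B$ we have $\mathcal E\le\kappa$, so we may assume $\kappa>0$. Put $p=(1-g)^{d-1}$ and $\bar b=1-p+p/d$. Independence and $u_1^-\le1/d$ give
\[
\E[b\mid u_1]\le\bar b,\qquad\E[bA]=dg(1-p),\qquad\E[bW]=-dp\,\E(u_1^-)^2\ge-pg.
\]
In each $u_j$, the function $b$ is nonincreasing and $W^+$ is nondecreasing. Harris' inequality gives $\E[b(W^+)^2]\le\bar bV$. Applied conditionally on $u_1$, it also gives
\[
\E[BbW^+]=d\,\E[u_1^-bW^+]\le d\,\bar b\,\E[u_1^-W^+]=\bar b\,\E[BW^+].
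\]
Let $\phi=\min\{1,\bar b/(4\theta)\}$. Since $(b-\theta)^+\le\min\{B,Bb/(4\theta)\}$, we get
\[
\E[(b-\theta)^+W^+-AW^-]\le\phi\,\E[BW^+]-\E[AW^-]\le\phi\kappa\le\tfrac14\bar b(2dg-V),
\]
where the last step is \eqref{kappa}. Now \eqref{pb} yields
\[
\mathcal E\le\tfrac14\bar b(2dg-V)-\tfrac12dg(1-p)+\tfrac1{16}pg+\tfrac14\bar bV=\tfrac9{16}pg\le\tfrac9{16}g.\qedhere
\]
\end{proof}

\begin{theorem}\label{descent}
Let $\mathcal A$ be a transition probability tensor of order $m\ge3$ with $\tau<\tau_m$. Every uncorrected step of MNI with the default shift satisfies
\begin{equation}\label{dec}
\|\br(\bx_+)\|\le\|\br(\bx)\|-\Big(1-\frac{\tau}{\tau_m}\Big)\|\bx_+-\bx\|.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{basic}, \ref{d2} and \ref{d3} give $\E Z\le(d+c_m)g=g/\tau_m$. Insert this in \eqref{res} and multiply by $2$.
\end{proof}

\begin{remark}\label{shift}
The exact eigenvalue $1$ is always an admissible shift. For transition probability tensors, the later description of MNI in \cite{GLL22} selects it after the first step. Theorem~\ref{descent} is false for this shift.

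To see this, take $n=2$, $0<\alpha<1/d$, $0<\eta<1/d$, and $F_1(\bx)=\alpha(1-x_2^d)+(1-d\alpha)\eta$ on $\Delta$. This is a positive multilinear PageRank tensor with $\tau=\alpha$. At $\bx=[0,1]^T$, equation \eqref{step} with $\lambda=1$ gives $s_1=\eta$ and $\by>0$. The step multiplies the norm of the residual by
\[
\frac{\alpha\big((1-\eta)^d-1+d\eta\big)}{(1-d\alpha)\eta},
\]
which tends to $d(1-1/d)^d/(1/\alpha-d)$ as $\eta\to1/d$. Since $d(1-1/d)^d>c_m$, the limit exceeds $1$ for $\alpha$ slightly below $\tau_m$. For $m=3$ it does so whenever $2/5<\alpha<1/2$. By continuity, the residual then also grows in uncorrected steps from nearby positive vectors.
\end{remark}

\section{A criterion for convergence of MNI}\label{sec4}

\begin{theorem}\label{main}
Let $\mathcal A$ be an irreducible transition probability tensor of order $m\ge3$ with $\tau<\tau_m$. Let $\{\bx_k\}$ be generated by MNI with the default shift from any positive $\bx_0\in\Delta$. Then $\bx_k\to\bx_*$ if and only if the sign correction is made finitely many times. In that case the convergence is quadratic.
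\end{theorem}

\begin{proof}
Suppose that all steps from some index on are uncorrected. By \eqref{dec}, $\sum_k\|\bx_{k+1}-\bx_k\|<\infty$, so $\bx_k$ tends to some $\bz\in\Delta$. By \eqref{step},
\begin{equation}\label{lim}
\overline\lambda_k(\bx_{k+1}-\bx_k)\to\br(\bz).
\end{equation}
If $\bz$ had zero entries, irreducibility would give an index $i$ with $z_i=0$ and $r_i(\bz)>0$. By \eqref{lim}, the positive sequence $(\bx_k)_i$ would eventually increase, although its limit is $0$. Hence $\bz>0$, and $\overline\lambda_k$ is bounded. Now \eqref{lim} gives $\br(\bz)=0$, so $\bz=\bx_*$.

Conversely, let $\bx_k\to\bx_*$. By \eqref{contr}, $\|\bs_k\|\le\|\br(\bx_k)\|/(1-d\tau)\to0$. Thus $\by_k\to\bx_*>0$, and the steps are eventually uncorrected. For these steps,
\begin{align*}
(\overline\lambda_kI-J(\bx_k))(\bx_{k+1}-\bx_*)={}&(\overline\lambda_k-1)(\bx_k-\bx_*)\\
&+F(\bx_k)-F(\bx_*)-J(\bx_k)(\bx_k-\bx_*).
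\end{align*}
The right side is $O(\|\bx_k-\bx_*\|^2)$. So \eqref{contr} gives quadratic convergence, in agreement with the local theorem of \cite{GLL17}.
\end{proof}

The theorem suggests replacing each corrected step by a power step, which needs no further tensor evaluation.

\begin{corollary}\label{repair}
Let $\mathcal A$ be an irreducible transition probability tensor of order $m\ge3$. At each step compute $\bs$ and $\by$ from \eqref{step} with $\lambda=\overline\lambda$. Set $\bx_+=\bx+\bs$ if $\by$ passes a test, and $\bx_+=F(\bx)$ otherwise. The iterates converge quadratically to $\bx_*$ from every positive $\bx_0\in\Delta$ in each of the following cases:
\begin{enumerate}
\item $\tau<\tau_m$ and the test is $\by\ge0$;
\item $\tau<1/(m-1)$ and the test is $0\le\by\le2\bx$.
\end{enumerate}
\end{corollary}

\begin{proof}
A power step preserves positivity, by irreducibility. By \eqref{contr} it satisfies
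\begin{equation}\label{dec2}
\|\br(\bx_+)\|\le\|\br(\bx)\|-(1-d\tau)\|\bx_+-\bx\|.
\end{equation}
If $0\le\by\le2\bx$, then $|u_j|\le1/d$, so $A,B\le1$ and $(1+A)b-B\le AB\le M$. By \eqref{prod}, $Z\le W^-+M=B$. Hence \eqref{res} gives \eqref{dec2} for such a step too. Thus all steps satisfy \eqref{dec} in the first case and \eqref{dec2} in the second. The proof of Theorem~\ref{main} now applies, with $\overline\lambda_k$ replaced by $1$ in \eqref{lim} at the power steps. Both tests are passed near $\bx_*$.
\end{proof}

\section{Failure caused by the sign correction}\label{sec5}

The condition on the corrections in Theorem~\ref{main} cannot be dropped, even if $\tau=0$. The reason is that the correction keeps the sign of the entry of largest modulus. This need not be the sign of $\be^T\widehat\bw$.

\begin{theorem}\label{ones}
Let $m\ge3$ and $n\ge27$, and let all entries of $\mathcal A$ equal $1/n$, so that $\bx_*=\be/n$. Suppose that the positive vector $\bx_0\in\Delta$ satisfies
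\begin{equation}\label{bad}
\min\bx_0\le\frac8{9n},\qquad\max\bx_0\ge\frac{26}n .
\end{equation}
Then, for every choice of shifts $\lambda_k\in[\underline\lambda_k,\overline\lambda_k]$, the MNI iterates satisfy $\min\bx_k\le8/(9n)$ for all $k$. In particular, they do not converge to $\bx_*$. The proportion of $\Delta$, by volume, on which \eqref{bad} holds tends to $1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The numbers $t_i=nx_i$ have mean $1$. Write $\min t_i=1-h$ and $\max t_i=1+\gamma h$. Condition \eqref{bad} implies that $h\ge1/9$ and $\gamma\ge25$. We show that a step preserves these two inequalities.

Here $\bs=(\be/n-\bx)/\lambda$ and $\overline\lambda=1/(1-h)$. So $ny_i=1-c(t_i-1)$, where $c=d/\lambda-1\ge1-2h$. The new values of the $t_i$ are $\varphi(t_i)$, where $\varphi(t)=((d-1)t+\psi(t))/d$ and one of the following cases occurs.

(i) The negative part of $\by$ is kept. Then $c>0$ and $\psi(t)=\omega(c(t-1)-1)^+$ with $\omega>0$. Since $\psi(1-h)=0$, we have $\varphi(1-h)<1-h\le8/9$.

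(ii) The positive part of $\by$ is kept; this includes the uncorrected case. Then $\psi(t)=\omega(1-c(t-1))^+$ with $0<\omega\le1$. If $c>0$, the extreme entries of $n\by$ are $1+ch$ and $1-c\gamma h$, and the selection rule requires $c\gamma h-1\le1+ch$. So, whatever the sign of $c$, we have $ch\le2/(\gamma-1)\le1/12$. On $[1/9,1/3]$ we have $(1-2h)h\ge7/81>1/12$. Hence $h>1/3$ and $c<1/4$. It follows that
\[
1-\varphi(1-h)\ge\frac{(d-1)h-ch}{d}\ge\frac{4d-5}{12d}\ge\frac18 .
\]

In both cases $\varphi$ is convex and strictly increasing. The new value of $h$ is therefore $1-\varphi(1-h)\ge1/9$. The $\varphi(t_i)$ have mean $1$, and bounding $\varphi$ by its chord gives
\[
1\le\frac{\gamma}{1+\gamma}\varphi(1-h)+\frac1{1+\gamma}\varphi(1+\gamma h).
\]
This says that $\gamma$ does not decrease. (It is an instance of the principle that increasing convex maps increase skewness \cite{Z64}.)

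Finally, a uniform random point of $\Delta$ has entries $E_i/\sum_jE_j$, where the $E_i$ are independent exponential variables with mean $1$. In probability, $n^{-1}\sum_jE_j\to1$, $\min E_i\to0$ and $\max E_i\to\infty$. So the probability of \eqref{bad} tends to $1$.
\end{proof}

\section{Multilinear PageRank with $\alpha>1/(m-1)$}\label{sec6}

Theorem~\ref{main} applies to every multilinear PageRank tensor with $\bv>0$ and $\alpha<\tau_m$. We now show that it does not extend beyond $1/(m-1)$. The construction uses the classical cubic $f(t)=t^3-2t+2$. It has a single real zero, and its Newton map $\mathcal N=\mathrm{id}-f/f'$ satisfies $\mathcal N(0)=1$, $\mathcal N(1)=0$ and $\mathcal N'(0)=0$.

For small $\eps>0$ and $\delta\ge0$, let $a_0=\frac1{27}-\frac23\eps^2-2\eps^3$ and $a_1=\frac13-2\eps^2$. Define a planar vector field $h=(h_1,h_2)$ by
\[
h_1=\eps\big(a_0-a_1\xi+\eta(1-\xi)\big)+\delta\big(\tfrac12-\xi\big),\qquad h_2=\xi^2-\eta+\delta\big(\tfrac12-\eta\big).
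\]
Where the inverse exists, put
\[
\Phi(\xi,\eta)=(\xi,\eta)+(\mu I-Dh)^{-1}h,\qquad\mu=\max\Big\{\frac{h_1}{\xi},\frac{-h_1}{1-\xi},\frac{h_2}{\eta},\frac{-h_2}{1-\eta}\Big\}.
\]

\begin{lemma}\label{planar}
For every sufficiently small $\eps>0$ there is $\delta_0>0$ such that the following holds for $0\le\delta<\delta_0$. The field $h$ has exactly one zero in $[0,1]^2$. There is a nonempty open set of points whose orbits under $\Phi$ are well defined, stay within $O(\eps)$ of $(\frac13,\frac19)$, have $\mu<1$, and do not converge.
\end{lemma}

\begin{proof}
First let $\delta=0$. Use the coordinates $(t,\zeta)$ given by $\xi=\frac13+\eps t$ and $\xi^2-\eta=\eps^2\zeta$. Then
\[
h_2=\eps^2\zeta,\qquad h_1=-\eps^4f(t)-\eps(1-\xi)h_2.
\]
So $h$ has a single zero, which is nondegenerate and lies in $(0,1)^2$. The following estimates are uniform for bounded $(t,\zeta)$. We have $\eps^2|\zeta|\le\mu=O(\eps^2|\zeta|+\eps^4)$.

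Write the step as $(\eps\sigma,s_2)$. Its linear system is equivalent to
\begin{gather*}
(1+\mu)s_2=\eps^2\zeta+2\xi\eps\sigma,\\
f(t)+\big(f'(t)-\zeta+\mu\eps^{-3}\big)\sigma+(1-\xi)\mu\eps^{-3}s_2=0.
\end{gather*}
The new point has $t_+=t+\sigma$ and $\zeta_+=\sigma^2+\mu\eps^{-2}s_2$. Eliminating $s_2$, we obtain
\begin{gather*}
\big[f'(t)-\zeta+\mu\eps^{-3}(1+O(\eps))\big]\sigma=-f(t)+O(\mu|\zeta|/\eps),\\
\zeta_+=\sigma^2+O(\mu|\zeta|+\mu|\sigma|/\eps).
\end{gather*}
The system is nonsingular whenever the square bracket is nonzero. As $\eps\to0$, this is so in the following two cases.
\begin{itemize}
\item[(a)] If $|\zeta|\le\eps^{3/2}$ and $f'(t)$ is bounded away from zero, then $\mu=O(\eps^{7/2})$. Hence $t_+=\mathcal N(t)+o(1)$ and $\zeta_+=(\mathcal N(t)-t)^2+o(1)$.
\item[(b)] If $\frac12\le\zeta\le2$, then $\mu$ has exact order $\eps^2$. Hence $t_+=t+O(\eps)$ and $\zeta_+=O(\eps^2)$.
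\end{itemize}
Near $t=0$ and $t=1$, the number $(\mathcal N(t)-t)^2$ is close to $1$. So (a) and (b) alternate there, and two steps of $\Phi$ reproduce one step of $\mathcal N$ up to $o(1)$.

Fix a small $\rho>0$ such that $\mathcal N^2$ maps $[-\rho,\rho]$ into $[-\rho/2,\rho/2]$. For small $\eps$, the map $\Phi^4$ sends the compact set $\Omega=\{|t|\le\rho,\ |\zeta|\le\eps^{3/2}\}$ into its interior, and $t>1/2$ on $\Phi(\Omega)$. No orbit starting in $\Omega$ converges. For fixed $\eps$, these properties and the uniqueness of the zero persist for small $\delta$, by continuity and the implicit function theorem.
\end{proof}

\begin{theorem}\label{sharp}
For every $m\ge3$ and every $\alpha\in(1/(m-1),1)$ there is a positive multilinear PageRank tensor of order $m$, damping factor $\alpha$ and some dimension $n$ with the following properties. It has exactly one eigenvector in $\Delta$. MNI with the default shift and $\bx_0=\be/n$ is well defined, never makes a sign correction, and does not converge. Moreover, $0<\by_k<2\bx_k$ for all $k$.
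\end{theorem}

\begin{proof}
We realize $\Phi$ as MNI on an invariant plane for a tensor of dimension $5$. We then split the states to obtain the default initial vector.

\emph{A quadratic field on four states.} Fix a small $\eps$, depending on $m$. For $\pi\in\mathbb R^4$ put $p=\pi_1+\pi_2$, $q=\pi_3+\pi_4$, and
\begin{gather*}
\ell=\eps\big[(a_0\pi_2-(a_1-a_0)\pi_1)(p+q)+2\pi_2\pi_3\big],\\
H_1=2\pi_1(q-p)+\ell,\qquad H_2=2\pi_2(q-p)-\ell,\\
H_3=2\pi_1^2-2p\pi_3,\qquad H_4=2(p^2-\pi_1^2)-2p\pi_4 .
\end{gather*}
These quadratic forms sum to zero. Since $0<a_0<a_1$, each monomial with a negative coefficient in $H_i$ contains $\pi_i$. On the simplex of $\mathbb R^4$ let $H^\delta=H+\delta(\be/4-\pi)$. Then
\begin{equation}\label{mass}
H_1^\delta+H_2^\delta=(1-2p)(2p+\delta/2).
\end{equation}
At $\pi=\frac12(\xi,1-\xi,\eta,1-\eta)$ we have $H^\delta=\frac12(h_1,-h_1,h_2,-h_2)$. By \eqref{mass} and Lemma~\ref{planar}, $H^\delta$ has exactly one zero on the simplex if $0<\delta<\delta_0$.

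\emph{A tensor of dimension five.} For $\bx\in\mathbb R^5$ define $G_5(\bx)=x_5^d$ and
\[
G_i(\bx)=x_i\sum_{j=0}^{d-1}x_5^j(\be^T\bx)^{d-1-j}+c\,(\be^T\bx)^{d-2}H_i(x_1,\ldots,x_4),\qquad i\le4.
\]
For small $c\in(0,1)$ the term with $j=0$ absorbs the negative coefficients. Also $\sum_iG_i=(\be^T\bx)^d$. So the coefficient tensor of $G$ that is symmetric in its last $d$ indices is a transition probability tensor.

The function $\chi(z)=\alpha(1-(1-z)^d)-z$ is strictly concave on $[0,1]$, with $\chi(0)=0$, $\chi'(0)=d\alpha-1>0$ and $\chi(1)<0$. It therefore has one zero $z_0\in(0,1)$. Choose a rational $z_*\in(z_0,1)$ so close to $z_0$ that
\[
\nu=\frac{-\chi(z_*)}{1-\alpha}\in(0,1),\qquad\delta=\frac{-\chi(z_*)}{\alpha cz_*^2}\in(0,\delta_0).
\]
Form the multilinear PageRank tensor from $G$, $\alpha$ and $\bv=[\frac\nu4,\frac\nu4,\frac\nu4,\frac\nu4,1-\nu]^T$. On $\Delta$, with $z=1-x_5$, its residual satisfies
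\begin{equation}\label{mass2}
r_1+\cdots+r_4=\chi(z)-\chi(z_*).
\end{equation}
This vanishes only at $z=z_*$. At $\bx=(z_*\pi,1-z_*)$, substitution gives $\br(\bx)=\alpha cz_*^2(H^\delta(\pi),0)$. Hence the eigenvector in $\Delta$ is unique.

The field $\br$ is tangent to the plane $\{\be^T\bx=1,\ z=z_*,\ p=\frac12\}$. In the coordinates $(\xi,\eta)$ it equals $\alpha cz_*h$, and $\overline\lambda-1=\alpha cz_*\mu$. The common factor cancels in \eqref{step}, so the restriction of that system to the plane is the system defining $\Phi$.

The three remaining eigenvalues of $J$ are $d$, by \eqref{euler}, and two numbers less than $1$, by \eqref{mass} and \eqref{mass2}. Along the orbits of Lemma~\ref{planar} we have $1\le\overline\lambda<2\le d$, so $\overline\lambda I-J$ is nonsingular. These orbits stay within $O(\eps)$ of $(\frac13,\frac19)$. Thus $|s_i|/x_i=O(\eps)$, and $0<\by<2\bx$ if $\eps$ was chosen small enough. MNI therefore follows them without any correction.

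\emph{The default initial vector.} Choose one of these orbits with a rational initial vector $\bz=[n_1,\ldots,n_5]^T/n$, where the $n_i$ are positive integers. Divide $n$ new states into groups of sizes $n_1,\ldots,n_5$. Let $C$ be the $5\times n$ matrix that sums over the groups, and let $S=C^T\operatorname{diag}(1/n_i)$. Then $CS=I$ and $S\bz=\be/n$.

The map $\widetilde F(\bx)=SF(C\bx)$ is given by a positive multilinear PageRank tensor with damping factor $\alpha$. Its fixed points correspond bijectively to those of $F$. At $S\bx$ its Collatz--Wielandt bound is that of $F$ at $\bx$. Its Jacobian there is $SJ(\bx)C$, which has the same nonzero eigenvalues as $J(\bx)$. Its linear system is therefore nonsingular, with solution $S\widehat\bw$. So its MNI orbit from $\be/n$ is the image under $S$ of the orbit from $\bz$.
\end{proof}

All steps in Theorem~\ref{sharp} pass both tests of Corollary~\ref{repair}. Hence the constant $1/(m-1)$ in the second part of that corollary is best possible.

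\section{Conclusion}\label{sec7}

For irreducible transition probability tensors with $\tau<\tau_m$, MNI with the Collatz--Wielandt shift can fail only by making infinitely many sign corrections. It does fail in this way for the tensor with equal entries, from most initial vectors in high dimension. In this range, replacing the corrected steps by power steps restores global convergence and keeps the quadratic rate. For multilinear PageRank with any $\alpha>1/(m-1)$, MNI can fail without making a single correction. Whether Theorem~\ref{main} holds for all $\tau<1/(m-1)$ remains open.

\end{document}
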